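# The pointwise consistency of internal estimator for nonparametric regression with singular design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nadaraya–Watson estimator is consistent at almost every point for every design distribution on $R^d$. We ask which designs give this property to the internal estimator with estimated density. We take the Gaussian kernel and one bandwidth, such as $n^{-\beta}$ with $0<\beta<1/d$, in both stages. The data are independent with bounded conditional second moments, or $\varphi$-mixing with $\sum\varphi^{1/2}(n)<\infty$ and bounded responses, and the regression function does not vanish. We prove that the local dimensions compatible with almost everywhere consistency form exactly the set $[0,d-1]\cup\{d\}$. For designs with positive and finite lower and upper $(d-1)$-densities, almost everywhere consistency is equivalent to rectifiability. The corresponding equivalence fails in every integer dimension $1\le s\le d-2$.

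**MSC:** 62G08; 62G20; 28A75

**Keywords:** Internal estimator; Nonparametric regression; Singular design; Local dimension; Rectifiability

## 1 Introduction

Let $(X_i,Y_i)\in R^d\times R$, $i\ge1$, be identically distributed observations from the regression model

$$Y_i=m(X_i)+U_i,\qquad E(U_i|X_i)=0,$$

and let $\mu$ be the design distribution, that is, the law of $X_1$. For a kernel $K$ and a bandwidth $h=h_n$, the estimator of Nadaraya [1] and Watson [2] is

$$\widehat m_{NW}(x)=\frac{\sum_{i=1}^nY_iK((x-X_i)/h)}{\sum_{i=1}^nK((x-X_i)/h)}.\tag{1.1}$$

It divides by a density estimate after summation. Mack and Müller [3] proposed to divide before summation. When $\mu$ has a known density $f$ and $\int K=1$, this gives the internal estimator

$$\widehat m_n(x)=\frac1{nh^d}\sum_{i=1}^n\frac{Y_iK((x-X_i)/h)}{f(X_i)},\tag{1.2}$$

which Jones et al. [4] compared with other kernel estimators. Li et al. [5] proved its asymptotic normality for independent and $\varphi$-mixing data when $f$ is bounded away from zero on a compact support. Linton and Jacho-Chávez [6] replaced $f$ by a kernel estimate with a bandwidth of the same order and obtained asymptotic normality for smooth densities. Delyon and Portier [7] used such weights for numerical integration. With the same kernel and bandwidth in both stages, the estimator becomes

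$$\widetilde m_n(x)=\sum_{i=1}^n\frac{Y_iK((x-X_i)/h)}{\sum_{j=1}^nK((X_i-X_j)/h)}.\tag{1.3}$$

These works assume a design density, but (1.3), like (1.1), is defined for every $\mu$. Devroye [8] and Greblicki et al. [9] showed that (1.1) is consistent at $\mu$-almost every point for every $\mu$. Schafgans and Zinde-Walsh [10] studied its limit theory for singular designs. We know of no work asking for which $\mu$ the estimator (1.3) is consistent at almost every point.

We show that, for the Gaussian kernel, the answer changes at dimension $d-1$. Strictly between dimensions $d-1$ and $d$, the estimator fails at almost every point where $m\ne0$. At dimension $d-1$, under density bounds, it succeeds exactly on the rectifiable part of the design. Below $d-1$, it succeeds for some design of each dimension, and for some purely unrectifiable designs. The statements are in Sect. 3.

The closest mathematical results are the density theorems of Marstrand [11] and Preiss [12] and their extension by Tolsa and Toro [13]. Their hypotheses control how the mass of a ball varies with its radius. Consistency gives instead a nonlinear integral equation at each radius, which has many more solutions. The analogue for balls of the function $R_h$ in this equation appears in the study of averaging operators; see Minne and Tewodrose [14].

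We use tangent measures and a connectedness argument from [12], the analyticity argument of Kirchheim and Preiss [15], the reduction to a quadric of Kowalski and Preiss [16], and the projection argument of Marstrand and Mattila [17, Chap. 16]. The additional idea is that the integral equation makes the density of a tangent measure harmonic on the smooth part of its support.

With $\mathcal F_a^b=\sigma((X_i,Y_i),a\le i\le b)$, the mixing coefficients are

$$\varphi(n)=\sup\{|P(B|A)-P(B)|:k\ge1,\ A\in\mathcal F_1^k,\ P(A)>0,\ B\in\mathcal F_{k+n}^\infty\}.$$

We write $|x|$ for the Euclidean norm, $B(x,r)$ for the open ball, $S_\nu$ for the support of $\nu$, and $\mathcal H^s$ for Hausdorff measure. Positive constants $c,c_1,\ldots$ may change from line to line, and $a\asymp b$ means that $a/b$ lies between two such constants.

The lower and upper local dimensions of $\mu$ at $x$ are the lower and upper limits of $\log\mu(B(x,r))/\log r$ as $r\to0$. Their common value, if any, is the local dimension. A measure is *$k$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many $k$-dimensional $C^1$ submanifolds. It is *purely $k$-unrectifiable* if it vanishes on every such submanifold. A design is *Ahlfors $s$-regular* if $\mu(B(x,r))\asymp r^s$ for $x\in S_\mu$ and $0<r\le1$.

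## 2 Some assumptions

Assumption 2.1 is in force throughout the rest of the paper.

**Assumption 2.1** The kernel is $K(z)=\exp(-|z|^2/2)$.

**Assumption 2.2** The bandwidths satisfy $h_n\to0$, $nh_n^d\to\infty$, and $h_{n+1}/h_n\to1$.

**Assumption 2.3** The observations are independent, and $E(Y_1^2|X_1)\le B_0$ almost surely for a constant $B_0$.

**Assumption 2.3\*** The observations satisfy $\sum_n\varphi^{1/2}(n)<\infty$, and $|Y_1|\le B_0$ almost surely.

**Assumption 2.4** For some $s\in[0,d]$ and $\mu$-almost every $x$,

$$0<\liminf_{r\to0}\frac{\mu(B(x,r))}{r^s}\le\limsup_{r\to0}\frac{\mu(B(x,r))}{r^s}<\infty.$$

*Remark 2.1* The normalizing constant of $K$ cancels in (1.3). Assumption 2.2 holds for $h_n=cn^{-\beta}$ with $0<\beta<1/d$. The mixing rate in Assumption 2.3\* is that of [5]. No continuity of $m$ is required. Among the theorems, only Theorem 3.3 uses Assumption 2.4.

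## 3 Pointwise consistency of internal estimator $\widetilde m_n(x)$ with independent and dependent data

Define

$$D_h(x)=\int K\Big(\frac{x-u}h\Big)\mu(du),\qquad R_h(x)=\int\frac{K((x-u)/h)}{D_h(u)}\,\mu(du),\tag{3.1}$$

and let $C_\mu=\{x:\lim_{h\to0}R_h(x)=1\}$. Theorem 3.1 identifies this Borel set as the set of consistency for both kinds of data. Theorems 3.2–3.4 describe its geometry.

**Theorem 3.1** *Let Assumption 2.2 and either Assumption 2.3 or 2.3\* hold. Then, for $\mu$-almost every $x$,*

$$\widetilde m_n(x)-m(x)R_{h_n}(x)\xrightarrow{P}0,\tag{3.2}$$

*and $\widetilde m_n(x)\xrightarrow{P}m(x)$ if and only if $m(x)=0$ or $x\in C_\mu$. If the restriction of $\mu$ to a Borel set $A$ is $k$-rectifiable for some $0\le k\le d$, then $\mu(A\setminus C_\mu)=0$.*

**Theorem 3.2** *Let $\mu$ be any probability measure on $R^d$. At $\mu$-almost every $x\in C_\mu$, either the local dimension exists and equals $d$, or the upper local dimension is at most $d-1$.*

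**Theorem 3.3** *Let Assumption 2.4 hold.*

*(i) If $s$ is not an integer, then $\mu(C_\mu)=0$.*

*(ii) If $s=d-1\ge1$, then the restriction of $\mu$ to $C_\mu$ is $(d-1)$-rectifiable. In particular, $\mu(C_\mu)=1$ if and only if $\mu$ is $(d-1)$-rectifiable.*

**Theorem 3.4** *(i) For every $s\in[0,d-1]\cup\{d\}$, there is a compactly supported design with local dimension $s$ almost everywhere and $\mu(C_\mu)=1$.*

*(ii) For every integer $1\le s\le d-2$, there is an Ahlfors $s$-regular, purely $s$-unrectifiable design with $\mu(C_\mu)=1$.*

*Remark 3.1* Theorem 3.1 gives almost everywhere consistency for all design densities and for all mixtures of atoms and densities on submanifolds. By Theorem 3.2, the estimator fails at almost every point where $m\ne0$ for the Cantor distribution on the line and for the natural distributions on the Sierpiński gasket and carpet in the plane. At such a point, $a_n(\widetilde m_n(x)-m(x))$ has no limit law for any $a_n\to\infty$.

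*Remark 3.2* Suppose that the two limits in Assumption 2.4 agree almost everywhere. Then, at almost every point, all tangent measures give equal mass to equal balls centered on their support [12], and Lemma 5.2(iii) gives $\mu(C_\mu)=1$. Thus Theorem 3.3(ii) strengthens Preiss's theorem in codimension one. Preiss's theorem holds in every codimension, but Theorem 3.4(ii) shows that this strengthening does not.

## 4 Conclusion

The normality results of [5, 6] concern designs with a density. Without a density, even the consistency of (1.3) is a geometric property of the design. For the Gaussian kernel, we have determined all local dimensions in which almost everywhere consistency can hold. Under density bounds, consistency forces rectifiability for $s=d-1$ and for no other integer $1\le s\le d-1$. The proofs use the positivity and analyticity of this kernel. We do not treat other kernels, unequal bandwidths, or rates of convergence.

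## 5 Some lemmas and the proofs of main results

In this section, a measure is a nonzero Radon measure $\lambda$ on $R^d$ with $\lambda(B(0,t))\le c(1+t)^N$ for some $c,N$. A family of measures is *tame* if $c,N$ can be chosen in common. Convergence is vague convergence, and $\operatorname{dist}$ is a metric for it.

Define $D_r^\lambda$ and $R_r^\lambda$ by (3.1) with $\lambda$ in place of $\mu$. We omit the superscript when it is clear. Put

$$\sigma_r(du)=\frac{\lambda(du)}{D_r(u)},\qquad \lambda_{x,h}(A)=\frac{\lambda(x+hA)}{D_h(x)}.$$

Then $R_r^{\lambda_{x,h}}(y)=R^\lambda_{rh}(x+hy)$ and $(\lambda_{x,h})_{0,r}=\lambda_{x,rh}$. We call the maps $\nu\mapsto\nu_{0,r}$ *dilations*.

The measure $\lambda$ is *doubling at $x$* if $0<\lambda(B(x,2t))\le c\lambda(B(x,t))$ for all $t>0$. In this case $D_h(x)\asymp\lambda(B(x,h))$, and $\{\lambda_{x,h}:h>0\}$ is tame and relatively compact. Its set of limits as $h\to0$ is denoted by $\operatorname{Tan}(\lambda,x)$. This set is compact and dilation invariant, and its members satisfy $0\in S_\nu$ and $D_1^\nu(0)=1$.

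A measure $\nu$ is *balanced* if $R_r^\nu=1$ on $S_\nu$ for every $r>0$. Let $\mathcal B$ be the set of balanced measures with $0\in S_\nu$ and $D^\nu_1(0)=1$. Let $\mathcal B(s,\Lambda)$ consist of those $\nu\in\mathcal B$ for which

$$r^{-s}D_r(u)\le\Lambda t^{-s}D_t(v)\qquad\text{for all }u,v\in S_\nu,\ r,t>0.\tag{5.1}$$

The first lemma collects known results.

**Lemma 5.1** *(a) ([17, Chap. 2]) For $g\in L^1(\mu)$ and $\mu$-almost every $x$, the $\mu$-average of $|g-g(x)|$ over $B(x,r)$ tends to zero as $r\to0$, and $\liminf_{r\to0}r^{-d}\mu(B(x,r))>0$.*

*(b) ([18, Theorem 2.83] and (a)) If $\mu|_A$ is $k$-rectifiable, then, for $\mu$-almost every $x\in A$, $h^{-k}\mu(x+h\,\cdot)$ converges to a positive multiple of $\mathcal H^k$ on a $k$-dimensional subspace.*

*(c) (Preiss; [17, Theorem 14.16]) At $\mu$-almost every $x$ at which $\mu$ is doubling, $\nu\in\operatorname{Tan}(\mu,x)$ and $u\in S_\nu$ imply $\nu_{u,1}\in\operatorname{Tan}(\mu,x)$.*

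*(d) (Besicovitch–Federer; [17, Theorem 18.1]) If $F$ is compact and $\mathcal H^k|_F$ is finite and purely $k$-unrectifiable, then the projection of $F$ onto almost every $k$-dimensional subspace is $\mathcal H^k$-null.*

*(e) (Łojasiewicz; [19]) A nonempty zero set of a real analytic function on $R^d$ has integer Hausdorff dimension $k$ and is a $k$-dimensional analytic manifold near some of its points.*

*(f) ([20]) If $p$ is a nonzero polynomial and $r\le1$, then the part of $\{p=0\}$ in any unit ball can be covered by $c(p)r^{1-d}$ balls of radius $r$.*

**Lemma 5.2** *The following hold for every measure $\lambda$, with constants independent of $\lambda$, $x$, and $r$.*

*(i) For $k,M\ge0$,*

$$\int_{|u-x|\ge Mr}\frac{|u-x|^k}{r^k}K\Big(\frac{x-u}r\Big)\sigma_r(du)\le c_ke^{-M}.$$

*The function $R_r$ extends to an entire function, and $r^{|\alpha|}|\partial^\alpha R_r|\le c_\alpha$ on $R^d$.*

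*(ii) There are $M_0,c_0$ such that $R_r(x)\ge1/2$ implies $0<\lambda(B(x,2M_0r))\le c_0\lambda(B(x,M_0r))$.*

*(iii) If a tame sequence $\lambda_j$ converges to $\lambda$, then $D_r^{\lambda_j}(x)\to D_r^\lambda(x)$ and $R_r^{\lambda_j}(x)\to R_r^\lambda(x)$, with all derivatives in $x$, locally uniformly in $(x,r)$.*

*Proof* On any ball $B(y,r)$ we have $D_r\ge e^{-2}\lambda(B(y,r))$. Hence

$$\sigma_r(B(y,r))\le e^2.\tag{5.2}$$

Summing over a grid of such balls proves (i).

By (i), we can choose $M_0$ so that $R_r(x)\ge1/2$ implies $\sigma_r(B(x,M_0r))\ge1/4$. On this ball $D_r\ge e^{-9M_0^2/2}\lambda(B(x,2M_0r))$, which proves (ii).

In (iii), tameness gives the convergence of $D_r^{\lambda_j}$. The limit is positive, so the measures $\sigma_r^{\lambda_j}$ converge as well. Their tails are controlled by (i). □

**Lemma 5.3** *(i) The set $\mathcal B$ is tame and compact. If $\nu_j\to\nu$ in $\mathcal B$, then $S_{\nu_j}\to S_\nu$ locally in the Hausdorff sense. The set $\mathcal B(s,\Lambda)$ is compact, and its members satisfy $\nu(B(u,r))\asymp r^s$, uniformly in $\nu$, $u\in S_\nu$, and $r>0$.*

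*(ii) For $\nu\in\mathcal B$, the support $S_\nu$ is the zero set of a real analytic function on $R^d$.*

*(iii) For $\nu\in\mathcal B$, put $Q_r=I+r^2\nabla^2R_r$. Every Schwartz function $\phi$ satisfies*

$$\int\Big(\nabla\phi\cdot\nabla R_r+\frac12\operatorname{tr}(Q_r\nabla^2\phi)\Big)d\nu=O(r),\qquad r\to0.\tag{5.3}$$

*(iv) In an open set where the support of $\nu\in\mathcal B$ is a smooth $k$-dimensional manifold, $\nu=\rho\mathcal H^k$ with $\rho$ harmonic on that manifold. If $S_\nu$ is a linear subspace, then $\rho$ is constant.*

*Proof* (i) By Lemma 5.2(ii), a balanced measure is doubling at every point of its support with the constant $c_0$. This gives tameness and a positive lower bound for $\nu(B(u,t))$, $u\in S_\nu$, that depends only on $t$ and a bound for $|u|$. So supports converge, and limits are balanced by Lemma 5.2(iii). The last assertion follows from (5.1), $D_1(0)=1$, and doubling.

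(ii) If $x\notin S_\nu$, then $R_r(x)<1/2$ for small $r$ by Lemma 5.2(ii). Thus $S_\nu$ is the zero set of $\sum_j\varepsilon_j(R_{1/j}-1)^2$. If the numbers $\varepsilon_j>0$ decrease fast enough, this series converges locally uniformly on $\mathbb C^d$.

(iii) For $x\in S_\nu$, the measure $T_r(x,du)=K((x-u)/r)\sigma_r(du)$ is a probability. Differentiation of $R_r$ gives

$$\int(u-x)T_r(x,du)=r^2\nabla R_r(x),\qquad\int(u-x)(u-x)^{\mathsf T}T_r(x,du)=r^2Q_r(x).\tag{5.4}$$

By Fubini's theorem, $\iint\phi(u)T_r(x,du)\nu(dx)=\int\phi\,d\nu$. Expand $\phi(u)$ about $x$ to second order. For every $N$, the remainder is at most

$$c_N|u-x|^3(1+|u-x|)^N(1+|x|)^{-N}.$$

Its integral is $O(r^3)$ by Lemma 5.2(i). Division by $r^2$ proves (5.3).

(iv) Let $x$ be a point of the manifold, and let $\Pi_x$ be the projection onto its tangent space. By (i), each $\lambda\in\operatorname{Tan}(\nu,x)$ is balanced and has this space as its support. Since $K$ factorizes,

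$$R_1^\lambda(y)=K(y-\Pi_xy).\tag{5.5}$$

Therefore $Q_r(x)\to\Pi_x$ boundedly.

Extend a test function on the manifold to a test function $\phi$ on the open set so that $\nabla\phi$ is tangent along the manifold. As $\nabla R_r$ is normal, the first term in (5.3) vanishes. In the limit we obtain $\int\Delta_{S_\nu}\phi\,d\nu=0$, where $\Delta_{S_\nu}$ is the Laplace–Beltrami operator. Weyl's lemma gives the harmonic density, and Liouville's theorem gives the last assertion. □

Put $q(\nu)=\int|y|^2K(y)\nu(dy)$. This function is continuous on tame families, and

$$h\,\partial_h\log D^\lambda_h(x)=q(\lambda_{x,h}).\tag{5.6}$$

Call $\nu\in\mathcal B$ *recurrent* if $\nu_{0,r_j}\to\nu$ for some $r_j\to0$.

**Lemma 5.4** *If $\nu\in\mathcal B$ is recurrent and $S_\nu\ne R^d$, then $q(\nu)\le d-1$.*

*Proof* Let $g$ be a nonzero entire function vanishing on $S_\nu$, and let $g_k$ be its lowest nonzero homogeneous term. For $y\in S_\nu$, recurrence gives $y_j\in S_\nu$ with $y_j/r_j\to y$. Then $0=r_j^{-k}g(y_j)\to g_k(y)$. Repeating this with $g-g_k$, and so on, shows that every homogeneous term of $g$ vanishes on $S_\nu$.

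Apply this to the functions $R_r-1$, which are not all zero. We find that $S_\nu$ lies in the zero set of a nonzero polynomial, and that $R_r(tx)=1$ for all $x\in S_\nu$ and real $t$. Hence $x\cdot\nabla R_r(x)=0$ and $x^{\mathsf T}Q_r(x)x=|x|^2$ on $S_\nu$. With $\phi=K$, formulas (5.3) and (5.4) give

$$q(\nu)=\int K\operatorname{tr}Q_r\,d\nu+O(r)=\iint K(x)\frac{|x-u|^2}{r^2}T_r(x,du)\nu(dx)+O(r).$$

Replacing $K(x)$ by $K(u)$ changes the last integral by $O(r)$, by the same kind of remainder bound as in Lemma 5.3(iii). Integrating first in $x$, we get

$$q(\nu)=\int K(u)\,r\partial_r\log D_r(u)\,\nu(du)+O(r).$$

Now integrate against $dr/r$. Since $K\nu$ is a probability and $|\log D_1(u)|\le c(1+|u|^2)$, Jensen's inequality yields

$$q(\nu)\log\frac1r+O(1)=\int K\log\frac1{D_r}\,d\nu\le\log\int K\,d\sigma_r.$$

By (5.2) and Lemma 5.1(f), $\int K\,d\sigma_r\le cr^{1-d}$. Let $r\to0$. □

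For $d\ge2$, let $\mathcal P\subset\mathcal B$ be the set of normalized Lebesgue measures on hyperplanes through $0$. Let $\mathcal W_\Lambda$ consist of the members of $\mathcal B(d-1,\Lambda)$ whose support is one hyperplane or two parallel hyperplanes. Both sets are compact and dilation invariant.

**Lemma 5.5** *For $d\ge2$ and $\Lambda\ge1$, there is $\delta>0$ such that every $\nu\in\mathcal B(d-1,\Lambda)$ with $\liminf_{r\to\infty}\operatorname{dist}(\nu_{0,r},\mathcal P)\le\delta$ belongs to $\mathcal W_\Lambda$.*

*Proof* For a member of $\mathcal B(d-1,\Lambda)$, each nonempty relatively open part of the support has positive $\mathcal H^{d-1}$ measure. If such a part lies in a connected analytic hypersurface, Lemma 5.3(ii) shows that the support contains the whole hypersurface. We call this the identity principle. In particular, we may assume that $S_\nu$ spans $R^d$.

*Step 1: a quadric.* Choose $r_j\to\infty$ with $\nu_{0,r_j}\to\lambda$ and $\operatorname{dist}(\lambda,\mathcal P)\le\delta$. Let $\Psi_j(y)=R^\nu_{r_j}(r_jy)$. For $y\in S_\nu$ we have $\Psi_j(y/r_j)=\Psi_j(0)$, so

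$$2r_j\nabla\Psi_j(0)\cdot y+y^{\mathsf T}\nabla^2\Psi_j(0)y=O(|y|^3/r_j).$$

Testing on a basis contained in $S_\nu$ shows that $2r_j\nabla\Psi_j(0)$ is bounded. Let $b$ be a limit point, and put $H=\nabla^2R_1^\lambda(0)$. Then

$$S_\nu\subset\{b\cdot y+y^{\mathsf T}Hy=0\},\qquad S_\lambda\subset Z:=\{y^{\mathsf T}Hy=0\}.\tag{5.7}$$

Suppose that $S_\lambda$ is a hyperplane with unit normal $\xi$. Then $H=-\xi\xi^{\mathsf T}$, as in (5.5). Let $b'$ be the component of $b$ orthogonal to $\xi$. By (5.7), $b'\cdot y\ge-(b\cdot\xi)^2/4$ on $S_\nu$. Hence $b'\cdot y\ge0$ on $S_\lambda$, and so $b'=0$. Thus $S_\nu$ lies in two parallel hyperplanes, and the identity principle gives $\nu\in\mathcal W_\Lambda$.

It remains to reach a contradiction when $\delta$ is small and $S_\lambda$ is not a hyperplane.

*Step 2: the shape of $Z$.* By compactness and (5.5), for small $\delta$ there is a unit vector $\xi$ such that $H$ is close to $-\xi\xi^{\mathsf T}$ and $S_\lambda$ is close to $\xi^\perp$ in $B(0,2)$. In a suitable orthonormal basis $e_1,\ldots,e_d$, with $e_d$ close to $\xi$,

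$$Z=\Big\{y_d^2=\sum_{i<d}\varepsilon_iy_i^2\Big\},\qquad|\varepsilon_1|=\max_i|\varepsilon_i|,$$

and $|\varepsilon_1|$ tends to zero with $\delta$. The identity principle excludes $\varepsilon_1=0$. If $\varepsilon_1<0$, then $Z$ misses $B(e_1,1/2)$, whereas $S_\lambda$ meets this ball. So $\varepsilon_1>0$.

The analytic hypersurface $Z^*=Z\setminus\ker H$ is diffeomorphic to the product of two spheres, a half-line, and $\ker H$. Thus it is connected, or has two components exchanged by $y\mapsto-y$, or consists of four half-hyperplanes. Since $\dim\ker H\le d-2$, the set $S_\lambda$ meets $Z^*$. It contains every component that it meets. By analyticity, it contains the whole line through each of its rays. As it is not a hyperplane, $S_\lambda=Z$.

*Step 3: two maximum principles.* By Lemma 5.3, $\lambda=\rho\mathcal H^{d-1}|_Z$ with $\rho$ harmonic on $Z^*$. Multiply $\lambda$ by a constant so that $\sup\rho=1$. Letting $r,t\to0$ in (5.1) gives $\rho\ge1/\Lambda$.

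The maps $y\mapsto a+ty$, with $a\in\ker H$ and $t>0$, preserve $Z$. They can move any point of $Z^*$ into the compact set $\{y\in Z:y\perp\ker H,\ |y|=1\}$. Apply them to a maximizing sequence for $\rho$, and take a locally uniform limit of the resulting bounded harmonic functions. The limit measure is balanced by Lemma 5.2(iii). We may therefore assume that $1/\Lambda\le\rho\le1$ and that $\rho$ attains the value $1$. By the strong maximum principle, $\rho=1$ on one component of $Z^*$.

Put $\theta=(2\pi)^{-(d-1)/2}D_1^\lambda$. We claim that

$$\theta\le1\quad\text{on }Z.\tag{5.8}$$

Around points whose distance from $\ker H$ tends to infinity, $Z$ converges smoothly to a single hyperplane. Since $\rho\le1$, we have $\limsup\theta\le1$ along such points. This proves (5.8) unless a maximizing sequence for $\theta$ stays at bounded distance from $\ker H$.

In that case, translate along $\ker H$ and pass to a limit. We obtain a balanced measure with support $Z$ and density at most $1$, whose function $\theta$ has the same supremum and attains it. For a balanced measure,

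$$D_1(y)=\int D_1(u)T_1(y,du),$$

and $T_1(y,\cdot)$ is a probability with the same support as the measure. So the new function $\theta$ is constant on $Z$. Moving away from $\ker H$ shows that this constant is at most $1$. This proves (5.8).

*Step 4: the contradiction.* Over each of the two discs in $R^{d-1}$ with radius $M$ and centers $\pm2Me_1$, the set $Z$ consists of two disjoint graphs with $|y_d|\le3M\sqrt{\varepsilon_1}$. Each component of $Z^*$ contains one of these four graphs. Choose a graph on which $\rho=1$, and let $y$ be its point over the center of the disc. Counting both graphs over this disc gives

$$\theta(y)\ge(1+\Lambda^{-1})e^{-18M^2\varepsilon_1}P(|\zeta|<M),$$

where $\zeta$ is standard normal in $R^{d-1}$. Choose first $M$ large and then $\delta$ small, depending only on $d$ and $\Lambda$. The right side exceeds $1$, contrary to (5.8). □

**Lemma 5.6** *(i) If $h_n\to0$, $h_{n+1}/h_n\to1$, and $R_{h_n}(x)\to1$, then $\mu$ is doubling at $x$ and $x\in C_\mu$.*

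*(ii) For $\mu$-almost every $x\in C_\mu$, $\operatorname{Tan}(\mu,x)\subset\mathcal B$. Under Assumption 2.4, $\operatorname{Tan}(\mu,x)\subset\mathcal B(s,\Lambda)$ for some $\Lambda=\Lambda(x)$.*

*(iii) Let $\mu$ be doubling at $x$, and let $\mathcal A\subset\mathcal B$ be compact and dilation invariant. Suppose that $\operatorname{Tan}(\mu,x)$ meets $\mathcal A$ but is not contained in it. For every small $\varepsilon>0$, there are $\nu,\nu'\in\operatorname{Tan}(\mu,x)\setminus\mathcal A$ with*

$$\operatorname{dist}(\nu_{0,r},\mathcal A)\le\varepsilon\quad(r\le1),\qquad\operatorname{dist}(\nu'_{0,r},\mathcal A)\le\varepsilon\quad(r\ge1).$$

*Proof* (i) For small $t$, choose $n$ with $3t/4\le M_0h_n\le t$. Lemma 5.2(ii) gives $0<\mu(B(x,3t/2))\le c_0\mu(B(x,t))$. As $\mu$ is finite, it is doubling at $x$. For any $t_j\to0$ there are $n_j$ with $h_{n_j}/t_j\to1$. Relative compactness and Lemma 5.2(iii) give $R_{t_j}(x)-R_{h_{n_j}}(x)\to0$.

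(ii) By Egorov's theorem, almost all of $C_\mu$ is covered by countably many compact sets $F$ on which $R_h\to1$ uniformly. Let $x\in F$ be a $\mu$-density point of $F$, and let $\mu_{x,t_j}\to\nu$ with $t_j\to0$. Each $u\in S_\nu$ is a limit of points $(z_j-x)/t_j$ with $z_j\in F$. Hence $R^\nu_r(u)=\lim R_{rt_j}(z_j)=1$. Under Assumption 2.4, we can also arrange that $D_h(z)\asymp h^s$ uniformly for $z\in F$ and $h\le1$. The same passage to the limit gives (5.1).

(iii) The function $g(h)=\operatorname{dist}(\mu_{x,h},\mathcal A)$ is continuous. As $h\to0$, its lower limit is zero and its upper limit exceeds $\varepsilon$. Choose $t_j\to0$ with $g(t_j)\to0$. Let $(a_j,b_j)$ be the largest interval containing $t_j$ on which $g<\varepsilon$. For large $j$, $a_j>0$ and $g(a_j)=g(b_j)=\varepsilon$, and also $b_j\to0$. Dilation invariance of $\mathcal A$ forces $b_j/t_j\to\infty$ and $t_j/a_j\to\infty$. Take for $\nu$ and $\nu'$ limits of $\mu_{x,b_j}$ and $\mu_{x,a_j}$, respectively. □

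**Proof of Theorem 3.1** Under either assumption on the data, the covariance inequality $|\operatorname{Cov}(\xi,\eta)|\le2\varphi^{1/2}(k)\|\xi\|_2\|\eta\|_2$ at lag $k$ [21, Sect. 20] gives

$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^ng(X_i,Y_i)\Big)\le\frac cnEg^2(X_1,Y_1).\tag{5.9}$$

Let $x$ satisfy Lemma 5.1(a) with $g=m$. Fix $M\ge1$, and put $B=B(x,Mh)$. Let $\widehat D$ be the function $D_h$ of the empirical measure, so that

$$\widetilde m_n(x)=\frac1n\sum_{i=1}^n\frac{Y_iK((x-X_i)/h)}{\widehat D(X_i)}.$$

By Lemma 5.2(i) for the empirical measure, the terms with $X_i\notin B$ have total $L^1$ norm at most $ce^{-M}$. Under Assumption 2.3, we first condition on $X_1,\ldots,X_n$ to see this.

Put $D_*=\inf_BD_h$. Then $D_*\ge e^{-2M^2}\mu(B)$, so $nD_*\to\infty$. For $u,u'\in B$, all $y$, and $|\alpha|\le d$,

$$|(\partial^\alpha K)((u-y)/h)|^2\le c_MK((u'-y)/h).$$

Thus (5.9) bounds the variance of $h^{|\alpha|}\partial^\alpha\widehat D(u)$ by $c_MD_*/n$. Sobolev's inequality on the rescaled ball gives $E\sup_B|\widehat D-D_h|^2\le c_MD_*/n$. Consequently, $\sup_B|\widehat D/D_h-1|\xrightarrow{P}0$.

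The variables $V_i=Y_iK((x-X_i)/h)I(X_i\in B)/D_h(X_i)$ satisfy $E|V_i|\le c$ and $EV_i^2\le c/D_*$. By (5.9), the terms with $X_i\in B$ therefore sum to $EV_1+o_P(1)$. Finally,

$$|EV_1-m(x)R_h(x)|\le\frac1{D_*}\int_B|m-m(x)|\,d\mu+ce^{-M}=o(1)+ce^{-M}.$$

Letting $M\to\infty$ proves (3.2). The equivalence follows from Lemma 5.6(i).

At a point as in Lemma 5.1(b), $\mu$ is doubling and $\mu_{x,h}$ converges to a multiple of Lebesgue measure on a subspace. This limit is balanced, so $R_h(x)\to1$ by Lemma 5.2(iii). □

**Proof of Theorem 3.2** Let $x$ be as in Lemma 5.6(ii), and let $\mathcal L\in\mathcal B$ be normalized Lebesgue measure on $R^d$. It satisfies $q(\mathcal L)=d$. By Lemma 5.3(iv), it is the only member of $\mathcal B$ with full support.

Suppose that $\operatorname{Tan}(\mu,x)$ contains $\mathcal L$ and another measure. Lemma 5.6(iii) gives $\nu\in\mathcal B\setminus\{\mathcal L\}$ with $q(\nu_{0,r})\ge d-1/2$ for all $r\le1$. A nonzero analytic function vanishes on $S_\nu$. Its lowest homogeneous term vanishes on the support of every member of $\operatorname{Tan}(\nu,0)$. This compact invariant set contains a recurrent measure by Birkhoff's recurrence theorem. That measure has $q\ge d-1/2$ and does not have full support, contrary to Lemma 5.4.

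So either $\operatorname{Tan}(\mu,x)=\{\mathcal L\}$ or $\mathcal L\notin\operatorname{Tan}(\mu,x)$. By (5.6) and doubling,

$$\frac{\log\mu(B(x,e^{-T}))}{-T}=\frac1T\int_0^Tq(\mu_{x,e^{-t}})\,dt+o(1).\tag{5.10}$$

In the first case, this tends to $d$.

In the second case, consider the law of $\mu_{x,e^{-t}}$ with $t$ uniform on $[0,T]$. These laws live on one compact tame set. Every weak limit as $T\to\infty$ is a dilation invariant probability on $\operatorname{Tan}(\mu,x)$. By Poincaré's recurrence theorem, it is carried by recurrent measures, and these have $q\le d-1$ by Lemma 5.4. Hence the upper limit of (5.10) is at most $d-1$. □

**Proof of Theorem 3.3** At almost every $x\in C_\mu$ we have $\operatorname{Tan}(\mu,x)\subset\mathcal B(s,\Lambda)$ for some $\Lambda$. By Lemma 5.3, the support of a tangent measure is an analytic set of Hausdorff dimension $s$. Lemma 5.1(e) proves (i).

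Now let $s=d-1$. We first show that, for almost every $x\in C_\mu$,

$$\operatorname{Tan}(\mu,x)\cap\mathcal P\ne\emptyset,\qquad\operatorname{Tan}(\mu,x)\subset\mathcal W_\Lambda.\tag{5.11}$$

Magnify a tangent measure at a point near which its support is a hypersurface. Lemmas 5.1(c) and 5.3(iv) give the first assertion.

For the second, take $\delta$ from Lemma 5.5. The set of $\nu\in\mathcal B$ such that $\operatorname{dist}(\nu_{0,r},\mathcal P)<\delta$ for some $r\ge1$ is open and contains $\mathcal W_\Lambda$. It therefore contains all members of $\mathcal B$ within some distance $\varepsilon>0$ of $\mathcal W_\Lambda$. If the second assertion failed, Lemma 5.6(iii) would give $\nu'\in\mathcal B(d-1,\Lambda)\setminus\mathcal W_\Lambda$ with $\nu'_{0,r}$ in this open set for all $r\ge1$. This contradicts Lemma 5.5 and proves (5.11).

Assumption 2.4 gives $\mu\ll\mathcal H^s$. Suppose that $\mu|_{C_\mu}$ is not rectifiable. Remove a countable union of $C^1$ hypersurfaces of maximal $\mu$-measure, and apply Egorov's theorem. We obtain a fixed $\Lambda$ and a compact set $F\subset C_\mu$ such that $\mu(F)>0$, $\mu|_F$ is purely unrectifiable, and, uniformly for $z\in F$,

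$$\mu(B(z,h))\asymp D_h(z)\asymp h^s\quad(h\le1),\qquad\operatorname{dist}(\mu_{z,h},\mathcal W_\Lambda)\to0\quad(h\to0).$$

The lower bound gives $\mathcal H^s|_F\le c\mu|_F$ [17, Theorem 6.9], so Lemma 5.1(d) applies to $F$.

The support of each member of $\mathcal W_\Lambda$ contains a hyperplane through $0$. By compactness and Lemma 5.3(i), there is $c_1>0$ with the following property. For every integer $M$, all sufficiently small $h$, and all $z\in F$, some hyperplane $W\ni0$ satisfies

$$\mu(B(z+hy,h/2))\ge c_1h^s\qquad(y\in W,\ |y|\le M).\tag{5.12}$$

Choose a $\mu$-density point $x\in F$ satisfying (5.11). Let $r\to0$ along a sequence for which $\mu_{x,r}$ tends to a member of $\mathcal P$, with support $W_0$. The lower bound on $F$ and the density property give $(F-x)/r\to W_0$ locally in the Hausdorff sense. By Lemma 5.1(d), there is a hyperplane $V$ whose projection $\Pi$ satisfies $\mathcal H^s(\Pi F)=0$ and $|\Pi w|\ge0.9|w|$ on $W_0$.

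Put $G=\Pi(F\cap\overline B(x,3r))$ and $\ell(v)=\min_{g\in G}|v-g|$. On $V\cap B(\Pi x,r)$, the function $\ell$ is positive almost everywhere and is $o(r)$ uniformly. The Vitali covering lemma gives points $v_i$ in this disc, with $\ell_i=\ell(v_i)>0$, such that the balls $B(v_i,3\ell_i)$ are disjoint and $\sum_i\ell_i^s\ge c_2r^s$.

Choose $z_i\in F\cap\overline B(x,3r)$ with $|\Pi z_i-v_i|=\ell_i$. For small $r$ we have $z_i\in B(x,2r)$, since $z_i$ is within $o(r)$ of $x+W_0$. Fix $M$, and apply (5.12) with $z=z_i$ and $h=\ell_i$. There are two cases.

* Suppose that $|\Pi w|\ge|w|/M$ on $W$. Then some $y\in W$ with $|y|\le M$ satisfies $\Pi(z_i+\ell_iy)=v_i$. The ball $B(z_i+\ell_iy,\ell_i/2)$ lies in $B(x,3r)$ and its projection misses $G$. So it misses $F$, and its mass is at least $c_1\ell_i^s$.

* Otherwise, some unit vector $w\in W$ has $|\Pi w|<1/M$. The balls $B(z_i+k\ell_iw,\ell_i/2)$, $1\le k\le M$, are disjoint and lie in $B(x,3r)$. Their total mass is at least $c_1M\ell_i^s$.

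In both cases the balls project into $B(v_i,3\ell_i)$, so balls belonging to different $i$ are disjoint. Therefore

$$c_1c_2r^s\le\mu(B(x,3r)\setminus F)+M^{-1}\mu(B(x,3r))\le o(r^s)+c_3M^{-1}r^s.$$

The constants do not depend on $M$, and a large $M$ gives a contradiction. Thus $\mu|_{C_\mu}$ is rectifiable. The converse in (ii) was shown at the end of the proof of Theorem 3.1. □

**Proof of Theorem 3.4** Fix $0<t\le1$ and a large integer $N$. Put

$$N_j=N+j,\qquad\ell_0=1,\qquad\ell_{j+1}=\ell_jN_j^{-1/t},\qquad a_j=\ell_j/N_j.$$

Generation $0$ is a unit circle. Each circle of generation $j$ has $N_j$ children, which are circles of radius $\ell_{j+1}$ centered at equally spaced points of it. If $t<1$, all circles lie in $R^2$. If $t=1$, we work in $R^3$ and place each child in the plane normal to its parent at the child's center.

Let $\mu_j$ be the uniform probability on generation $j$, so that each circle has mass $\ell_j^t$. We obtain $\mu_{j+1}$ from $\mu_j$ by moving mass a distance at most $5a_j$. Hence $\mu_j$ converges to a probability $\mu$, obtained from $\mu_j$ by moving mass at most $10a_j$.

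For large $N$, two children of a circle of generation $j$ are at least $5a_j$ apart. For $t<1$, this holds because their centers are at least $6a_j$ apart and $\ell_{j+1}\le a_j/2$. For $t=1$, their distance is at least $2(\ell_j-a_j)\sin(\pi/N_j)$. The descendants of a child stay within $2\ell_{j+2}$ of it. Thus the descendant sets of any two circles of generation $j+1$ are at least $4a_j$ apart. Counting the children near $x$ gives

$$\mu(B(x,r))\asymp\ell_{j+1}^t\max\{1,r/a_j\}\qquad(x\in S_\mu,\ \ell_{j+1}\le r\le\ell_j).\tag{5.13}$$

For the lower bound when $r/a_j$ is bounded, count instead the circles of generation $j+2$ in $B(x,\ell_{j+1})$. By (5.13), $\mu$ is doubling at each point of its support. Its local dimension is $t$, since $\log\ell_{j+1}/\log\ell_j\to1$. For $t=1$, it is Ahlfors $1$-regular.

We now identify the tangent measures at $x\in S_\mu$. For $h\to0$, choose $j$ with $\sqrt{\ell_{j+1}a_{j+1}}<h\le\sqrt{\ell_ja_j}$. Then $a_{j+1}/h\to0$ and $h/\ell_j\to0$. At scale $h$ we may therefore replace $\mu$ by $\mu_{j+1}$. Only the children of one circle remain at bounded distance, and that circle becomes straight. Along a subsequence, one of the following holds.

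* If $h/a_j\to\infty$, the limit is uniform on a line.
* If $h/a_j$ has a finite positive limit and $t<1$, the limit gives equal masses to an arithmetic progression on a line.
* If $h/a_j$ has a finite positive limit and $t=1$, the limit is uniform on the product of a circle and an arithmetic progression on its axis.
* If $h/a_j\to0$, only one child remains, and the limit is a point mass or is uniform on a circle or a line.

In each case, the isometries preserving the limit act transitively on its support. Hence its function $D_1$ is constant on the support, and $R_1(0)=1$. Lemma 5.2(iii) gives $S_\mu\subset C_\mu$.

Take the product of $\mu$ with Lebesgue measure on $[0,1]^k$ and with a point mass in the remaining coordinates of $R^d$. For the Gaussian kernel, $R_h$ factorizes over products. So $R_h\to1$ almost everywhere for the product, whose local dimension is $t+k$.

For noninteger $s<d-1$, take $k=\lfloor s\rfloor$ and $t=s-k$, which needs $k+2\le d$ coordinates. For integer $s$, use Lebesgue measure on an $s$-dimensional cube. This proves (i).

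For (ii), take $t=1$ and $k=s-1$, which needs $s+2\le d$ coordinates. The product is Ahlfors $s$-regular. The scales $h=a_j$ give, at almost every point, a tangent measure whose support is not a subspace. By Lemma 5.1(b), the product is purely $s$-unrectifiable. □
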